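# Counting Atoms: Sharp Self-Regularization of the Nonparametric MLE for Laplace and Matérn Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many components the nonparametric maximum likelihood estimator selects in location mixtures of Matérn kernels with half-integer smoothness $\nu$. The case $\nu=1/2$ is the Laplace kernel, for which the available bound was the sample size $n$. For every mixture density $p_0$, the expected number of atoms is at most $C_\nu\int (np_0)^{1/(4\nu+3)}$, and the order $n^{1/(4\nu+3)}$ is attained. On a bounded parameter interval, the number of atoms is controlled by the gap between training and test log-likelihood, even under misspecification. If the truth is then a finite mixture with an interior atom, the expected count has order $\log n$ for $\nu=1/2$ and stays bounded for $\nu\ge 3/2$. The proof shows that each group of consecutive atoms adds curvature to the maximized likelihood, viewed as a function of the data. A change of variables on the sample spacings limits the total curvature.

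## 1 Introduction

Mixture models are a basic tool of unsupervised learning. They underlie clustering, empirical Bayes and deconvolution, and they describe data released with Laplace noise for privacy (Dwork et al., 2006). The nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956) fits a mixture with no penalty and no limit on the number of components. General theory allows it one component per observation (Lindsay, 1983), but in practice it uses far fewer (Koenker and Mizera, 2014).

Polyanskiy and Wu (2020) called this phenomenon *self-regularization* and proved it for Gaussian mixtures and certain other exponential families. Their proof counts the zeros of an analytic function. This leaves open whether the NPMLE regularizes itself when the kernel has finite smoothness. To our knowledge, no bound of smaller order than $n$ was available even for the Laplace kernel.

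We answer the question for all Matérn kernels with half-integer smoothness $\nu$. Let $N$ be the number of atoms of the NPMLE.

- Under a moment condition on the mixing distribution, $\mathbb EN=O(n^{1/(4\nu+3)})$. No smoothness of the mixing distribution is needed.
- This order is exact if the mixing distribution also has a density bounded below on some interval. For Laplace mixtures it is $n^{1/5}$.
- On a bounded parameter interval, $N$ agrees with the generalization gap of the log-likelihood up to a factor $\log n$. The upper bound on $N$ loses no logarithm, and the model may be misspecified.
- On a bounded parameter interval, $N$ adapts to sparse mixing distributions. For finite mixtures it grows logarithmically when $\nu=1/2$, and it has exponential tails uniformly in $n$ when $\nu\ge3/2$.

Sections 1.1 and 1.2 describe the estimator and earlier work. Section 2 develops a local counting inequality, Section 3 derives the bounds from it, and Section 4 concludes. Appendix A states the tools we use, and Appendix B contains the proofs.

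### 1.1 A Review of the NPMLE

Let $\kappa=\nu+1/2$ be a positive integer and put $k=2\kappa$, so that $2k+1=4\nu+3$. The Matérn density $K$ has characteristic function $(1+t^2)^{-\kappa}$. It is the $\kappa$-fold convolution of $K_1(x)=e^{-|x|}/2$, and
$$K(x)=Q(|x|)e^{-|x|},\qquad LK=\delta_0,\qquad L=(1-\partial^2)^\kappa,$$
where $Q$ is a polynomial of degree $\kappa-1$ with positive coefficients. The derivative $K^{(k-2)}$ is Lipschitz, and
$$|K^{(j)}(x)|\le CK(x)\qquad(x\ne0,\ j\le k).\tag{1}$$
At a kink, a prime denotes the average of the one-sided derivatives. By (1), the logarithms of all mixtures $p_G=K*G$ are uniformly Lipschitz.

Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $P$ and empirical measure $P_n$. Let $\Theta$ be a nondegenerate compact interval or $\mathbb R$. An NPMLE $\hat G$ maximizes $\ell(G)=\sum_i\log p_G(X_i)$ over probability measures on $\Theta$. Our results hold for any measurable choice of maximizer. Write
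$$\hat p=p_{\hat G},\qquad d\rho=dP_n/\hat p,\qquad H=K*\rho .$$
By scaling, $\hat G$ also maximizes $\ell(G)-nG(\Theta)$ over finite nonnegative measures. The optimality conditions are (Lindsay, 1983)
$$H\le1\ \text{ on }\Theta,\qquad H=1\ \text{ on }\operatorname{supp}\hat G.\tag{2}$$

On an interval with no observation in its interior, $H-1$ is a nonzero element of
$$\mathcal T=\operatorname{span}\{1,\ \theta^re^{\pm\theta}:0\le r<\kappa\}.$$
By Rolle's theorem, such an interval holds at most $k$ points of $\operatorname{supp}\hat G$. Hence $\hat G=\sum_{j=1}^Nw_j\delta_{\theta_j}$ with all $w_j>0$. We write $N(I)$ for the number of atoms in $I$.

Throughout, $c$ and $C$ are positive constants independent of $n$. The concentric dilates of an interval $J$ are $2J$ and $3J$, and $\|\cdot\|_J$ is the $L^2(J)$ norm.

### 1.2 Comparisons with Existing Results

Table 1 summarizes the known bounds and ours.

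| Result | Kernel | Mixing distribution | Number of atoms |
|---|---|---|---|
| Lindsay (1983) | general | arbitrary | $\le n$ for some maximizer |
| Polyanskiy and Wu (2020) | Gaussian | subgaussian | $O(\log n)$ |
| Xiong et al. (2026) | Laplace | bounded support | $\le n$ |
| Theorems 9 and 10 | Matérn | finite moment of order $>4\nu+2$ | $O(n^{1/(4\nu+3)})$, sharp |
| Theorem 11 | Laplace | finite, $\Theta$ compact | $O(\log n)$, sharp |
| Theorem 11 | Matérn, $\nu\ge3/2$ | finite, $\Theta$ compact | $O(1)$ |

*Table 1: Bounds on the size of the NPMLE.*

**Mixture likelihoods.** Xiong et al. (2026) show that the atoms of the Laplace NPMLE lie among the observations projected onto $\Theta$. Scricciolo (2018) bounds the error of the Laplace NPMLE. Zhang and Volgushev (2026) show that the error of the Gaussian and Poisson NPMLE adapts to finite mixtures. An error bound alone does not limit $N$, because splitting an atom into many nearby atoms barely changes the density.

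**Shape constraints.** The number of jumps of the Grenander estimator is understood through its explicit description by a concave majorant (Groeneboom, 2011). For multiply monotone densities, Balabdaoui and Wellner (2007) perturb the estimator by B-splines, a device we also use. Their gap problem asks how far apart consecutive knots can be, which bears on lower bounds for the count. An upper bound must instead limit clustering, an issue raised by Balabdaoui et al. (2013).

**Degrees of freedom.** In Gaussian regression over a polyhedral cone, Stein's identity equates the expected dimension of the selected face with the covariance between fit and noise (Meyer and Woodroofe, 2000). Steiner formulas give exponential moments of this dimension (McCoy and Tropp, 2014). Theorem 5 is a counterpart for mixture likelihoods. Here there is no Gaussian noise to differentiate, and the fit is not a Euclidean projection.

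## 2 Theory of Atom Counting

This section relates the number of atoms in an interval to the amount of overfitting there.

### 2.1 Local Perturbations

A suitable combination of $k+1$ translates of $K$ has compact support. Chen et al. (2022) construct these functions and call them *kernel packets*. They are exponential B-splines, whose positivity is classical (Schumaker, 2007). We need a height bound that remains valid when the knots nearly coincide.

**Lemma 1.** *There are $h_0,C>0$, depending only on $\nu$, with the following property. If $\theta_0<\dots<\theta_k$ and $J=[\theta_0,\theta_k]$ has length at most $h_0$, then some $\phi=\sum_j\alpha_jK(\cdot-\theta_j)$ vanishes outside $J$ and satisfies $0\le\phi\le C$ and $\int\phi=|J|$.*

When the knots are atoms of $\hat G$, the likelihood is stationary in the direction $\phi$. Lemma 2 shows that stretching the data in $J$ destroys this stationarity at a definite rate, however the data are arranged.

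**Lemma 2.** *If $h_0$ is small enough and the knots in Lemma 1 are atoms of $\hat G$, then*
$$\int\phi\,d\rho=|J|,\qquad\int\sum_j\alpha_j(x-\theta_j)K'(x-\theta_j)\,d\rho(x)\le-\frac{|J|}2.$$

### 2.2 Curvature of the Maximized Likelihood

Fix $I=[a,b]\subset\Theta$ on which $P$ has a density with Lipschitz logarithm. For the rest of Section 2, constants depend only on $\nu$, $|I|$ and this Lipschitz constant. Fix a nonrandom probability measure $G_*$, and set
$$p_*=p_{G_*},\qquad\psi=\log(\hat p/p_*).$$

Condition on which observations fall outside $I$ and on their values. Suppose that $m\ge1$ observations $x_1<\dots<x_m$ remain. Let $q$ and $F$ be the density and distribution function of $P(\cdot\mid I)$. The vector with entries $u_i=F(x_i)$ is uniform on
$$\Delta=\{0<u_1<\dots<u_m<1\}.$$
Put $u_0=0$, $u_{m+1}=1$ and $s_j=u_{j+1}-u_j$. Define
$$\Phi(u)=\max_G\ell(G)-\ell(G_*),\qquad\mathcal E(u)=\sum_{j=0}^ms_j\log s_j,\qquad\tilde\psi=\psi\circ F^{-1}.$$

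**Theorem 3.** *There is $\lambda\in(0,C/m]$, depending only on the conditioning, such that $\Psi=\mathcal E+\lambda\Phi$ is convex on $\Delta$. For almost every $u$ and every corresponding NPMLE,*
$$\det\nabla^2\Psi(u)\ge c\,e^{cN(I)}\det\nabla^2\mathcal E(u).$$
*Moreover, $\partial\Phi/\partial u_i=\gamma(u_i)$ for a function $\gamma$ that equals $\tilde\psi'$ almost everywhere and has supremum norm and total variation at most $C$.*

### 2.3 The Local Counting Inequality

The map $(\nabla\mathcal E)^{-1}\circ\nabla\Psi$ sends $\Delta$ into itself without overlap, and it expands volume by a factor of at least $ce^{cN(I)}$ times the relative change in the product of the spacings. So samples with many atoms are rare unless the map makes that product much smaller. The loss in the product is governed by
$$T_I=\Big|\sum_{X_i\in I}\big(\psi(X_i)-\bar\psi_I\big)\Big|+m\operatorname{Var}_I(\psi).$$
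Here $\bar\psi_I$ and $\operatorname{Var}_I(\psi)$ are the mean and variance of $\psi$ under $P(\cdot\mid I)$.

**Theorem 4.** *For every $x\ge1$,*
$$\mathbb P\{N(I)>C(T_I+x)\}\le e^{-x}.$$
*In particular, $\mathbb EN(I)\le C(1+\mathbb ET_I)$.*

## 3 Bounds on the Number of Atoms

### 3.1 Bounded Parameter Intervals

Let $\Theta$ be compact and put $\Omega=3\Theta$. Assume that on $\Omega$ the law $P$ has a Lipschitz density bounded away from zero. Constants may depend on $\nu$, $|\Theta|$ and these two bounds. The assumption holds uniformly over all mixtures with mixing distribution on $\Theta$, but $P$ need not be such a mixture.

Let $G_*$ maximize $P\log(p_G/K)$ over probability measures on $\Theta$. If $P$ has density $p_{G_0}$ with $G_0$ on $\Theta$, we take $G_*=G_0$. The log-likelihood ratio and the generalization gap are
$$R_n=nP_n\psi,\qquad D_n=n(P_n-P)\psi.$$
They satisfy $0\le R_n\le D_n$.

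**Theorem 5.** *For $x\ge1$, each of the following holds with probability at least $1-e^{-x}$:*

1. $N\le C(D_n+x)$;
2. $D_n\le C(N\log n+x)$;
3. $N\le C(R_n+x)$, *provided that $P$ has density $p_*$.*

Part 2 is a routine covering bound, included to show that Part 1 is nearly reversible. To bound $D_n$, we use an adaptive partition in the manner of Birman and Solomjak (1967).

**Definition 6.** Given a compact interval $I$, a measure $G$ and a real $n\ge1$, call a closed dyadic subinterval $J$ of $I$ *light* if
$$n|J|^{2k-1}G(3J)^2\le1,$$
and *heavy* otherwise. The maximal light intervals form a partition $\mathcal P(I,G,n)$. Its size is denoted by $M(I,G,n)$.

**Theorem 7.** $\mathbb EN+\mathbb ED_n\le C\,M(\Theta,G_*,n)$.

**Corollary 8.** *In all cases, $\mathbb EN\le Cn^{1/(2k+1)}$. If $G_*$ consists of $s$ atoms, then $\mathbb EN\le Cs\log n$. If $\operatorname{supp}G_*$ can be covered by $O(h^{-d})$ intervals of length $h$ as $h\to0$, where $0<d\le1$, then $\mathbb EN=O(n^{d/(2k-1+2d)})$.*

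### 3.2 The Whole Line

For the unconstrained NPMLE we apply Theorem 4 on unit intervals, each with its own effective sample size.

**Theorem 9.** *Let $\Theta=\mathbb R$, and let $P$ have density $p_0=p_{G_0}$ for an arbitrary probability measure $G_0$. Put $n_I=nP(I)$ for the intervals $I=[j,j+1]$, $j\in\mathbb Z$. With constants depending only on $\nu$,*
$$\mathbb EN\le C\sum_I\min\big\{n_I,\,n_I^{1/(2k+1)}\big\}\le C'\int(np_0)^{1/(2k+1)}.$$

By Hölder's inequality, the integral is finite when $G_0$ has a moment of order greater than $2k$.

### 3.3 Sharpness and Finite Mixtures

In this subsection, constants may also depend on $G_*$.

**Theorem 10.** *Assume either the setting of Section 3.1, or that of Theorem 9 with a finite integral and $G_*=G_0$. Suppose $G_*$ dominates a positive multiple of Lebesgue measure on some interval. Then*
$$\mathbb EN\asymp n^{1/(2k+1)}.$$
*Both $N/n^{1/(2k+1)}$ and its reciprocal are bounded in probability.*

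For finite mixtures, the Laplace kernel behaves differently from the smoother ones.

**Theorem 11.** *Let $\Theta$ be compact, and let $P$ have density $p_{G_0}$ with $G_0$ finitely supported in $\Theta$.*

1. *If $\nu\ge3/2$, then $\mathbb P(N>Cx)\le e^{-x}$ for all $n$ and all $x\ge1$.*
2. *If $\nu=1/2$ and $G_0$ has an atom in the interior of $\Theta$, then $\mathbb EN\asymp\log n$.*

## 4 Conclusions and Discussion

Self-regularization does not require an analytic kernel. For Laplace and half-integer Matérn mixtures, the number of fitted components is governed by the amount of overfitting. This yields the exact worst-case order and, on bounded intervals, the exact order for finite mixtures.

We have not identified the leading constants. Other values of $\nu$ also remain open, because compactly supported packets do not exist for them (Chen et al., 2022). Finally, the change of variables uses the ordering of the sample, so multivariate mixtures would need a different construction.

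# Appendix

## A Analytic and Probabilistic Tools

**Lemma 12** (Evans and Gariepy, 1992, Section 6.4; McCann, 1997, Section 4). *A convex function $\Psi$ on an open convex set $\Delta\subset\mathbb R^m$ has a second-order Taylor expansion almost everywhere. For every Borel function $f\ge0$,*
$$\int_\Delta f(\nabla\Psi)\det\nabla^2\Psi\le\int_{\mathbb R^m}f.$$

**Lemma 13** (Massart, 1990). *The empirical distribution function $F_m$ of $m$ independent draws from $F$ satisfies $\mathbb P(m\|F_m-F\|_\infty^2>x)\le2e^{-2x}$.*

Let $\|f\|_{BV(J)}$ be the supremum of $|f|$ on $J$ plus its pointwise total variation there. Decomposing $f$ into monotone parts and integrating over level sets gives, for any finite signed measure $\mu$,
$$\Big|\int_Jf\,d\mu\Big|\le\|f\|_{BV(J)}\sup_{J'\subset J}|\mu(J')|,\tag{3}$$
where $J'$ ranges over intervals. Put
$$W=P_n-P,\qquad\omega_J=\sup_{J'\subset J}|W(J')|,\qquad\omega=\omega_{\mathbb R},\qquad Z_J=\frac{n\omega_J}{\sqrt{nP(J)}}.$$
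Lemma 13 gives $\mathbb P(n\omega^2>x)\le2e^{-x/2}$. Applying it conditionally on the binomial count in $J$, and using the fourth central moment of that count, also gives
$$\mathbb EZ_J^4\le C\quad\text{whenever }nP(J)\ge c.\tag{4}$$

## B Technical Proofs

### B.1 Properties of the Perturbations

**Proof of Lemma 1.** Choose $\alpha\ne0$ solving the $k$ equations
$$\sum_j\alpha_j\theta_j^re^{\pm\theta_j}=0,\qquad 0\le r<\kappa.$$
For $x\notin J$, the function $K(x-\cdot)$ is on $J$ a combination of the $\theta^re^{\pm\theta}$. Hence $\phi(x)=0$. Also $\phi\ne0$, since $L\phi=\sum_j\alpha_j\delta_{\theta_j}$.

*Sign.* Suppose a compactly supported, piecewise smooth $f$ takes alternating nonzero signs at $r$ continuity points. The derivative of $e^{\pm x}f$ then gives alternating masses to the $r+1$ intervals cut out by these points. Thus each factor $\partial\pm1$ of $L$ adds an alternation. If $\phi$ took both signs, $L\phi$ would have at least $k+2$ atoms, which is impossible. We may therefore normalize so that $\phi\ge0$ and $\int\phi=\sum_j\alpha_j=|J|$.

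*Height.* For $f\in\mathcal T$, let
$$S=\max_{j\le k}\sup_J|f^{(j)}|,\qquad S_0=\max_{j\le k}\big|f[\theta_0,\dots,\theta_j]\big|,$$
where brackets denote divided differences. Each $f^{(j)}$ takes the value $j!f[\theta_0,\dots,\theta_j]$ somewhere in $J$. The equation $\partial Lf=0$ gives $|f^{(k+1)}|\le CS$ on $J$. Hence $S\le k!S_0+C|J|S$, and $S\le2k!S_0$ if $h_0$ is small. As $\dim\mathcal T=k+1$, interpolation from $\mathcal T$ at the knots is uniquely solvable.

Fix $x$ and let $f\in\mathcal T$ interpolate $K(x-\cdot)$. Divided differences of $K$ of order at most $k-1$ are bounded, because $K^{(k-2)}$ is Lipschitz. By the usual recursion, the one of order $k$ is at most $C/|J|$ in absolute value. So the constant function $Lf$ satisfies $|Lf|\le C/|J|$. The vector $\alpha$ annihilates $f-Lf$, and therefore
$$\phi(x)=\sum_j\alpha_jf(\theta_j)=(Lf)\,|J|\le C.\qquad\blacksquare$$

**Proof of Lemma 2.** By (2), $\int\phi\,d\rho=\sum_j\alpha_jH(\theta_j)=|J|$. Taking Fourier transforms verifies the identity
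$$xK'(x)=(k-1)K(x)-k(K_1*K)(x).$$
The second integral in the lemma therefore equals $(k-1)|J|-k\int\phi H_1$, where
$$H_1=K_1*\rho=(1-\partial^2)^{\kappa-1}H.$$

By (1) and (2), $|H^{(j)}|\le C$ almost everywhere on $J$ for $j\le k-1$. Since $H-1$ has $k+1$ zeros in $J$, each of its derivatives of order at most $k-2$ vanishes somewhere in $J$, and so is $O(|J|)$ there. Thus $|H_1-1|\le Ch_0\le1/(2k)$ on $J$. Since $\phi\ge0$, the claim follows. $\blacksquare$

### B.2 Curvature and Change of Variables

**Proof of Theorem 3.** Write $x_{m+1},\dots,x_n$ for the observations outside $I$.

*Step 1: a common scale.* Take two configurations $(x_i)$ and $(x_i')$ with the same outside observations. Let $g$ be the ratio of the second fitted density to the first. Integrating (2) gives $\sum_ig(x_i)\le n$ and $\sum_i1/g(x_i')\le n$. Since $g+1/g\ge2$,
$$\sum_{i\le m}\big(g(x_i)+1/g(x_i')\big)\le2m.$$
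As $\log g$ is Lipschitz, $c\le g\le C$ on $I$. Hence there is a number $\bar p$, fixed by the conditioning, such that $\hat p\asymp\bar p$ on $I$ for every $u$ and every NPMLE. Put $\bar n=n\bar p$. The inequalities $H(a)\le1$ and $\hat p(a)\ge c\hat G(I)$ give
$$m+n\hat G(I)\le C_1\bar n.\tag{5}$$

*Step 2: moving data and atoms together.* Fix $u$ and an NPMLE. For $y\in\mathbb R^m$, let $Y$ be the piecewise linear function with $Y(u_i)=y_i$ and $Y(0)=Y(1)=0$. The quadratic form of $\nabla^2\mathcal E(u)$ is
$$A(y)=\int_0^1Y'^2.$$
On $I$ define
$$\eta=Y\circ F,\qquad z=\eta/q,\qquad\tau=F^{-1}\circ(F+\eta).$$
Outside $I$, put $\eta=z=0$ and $\tau(x)=x$. For small $y$, the map $\tau$ is strictly increasing, preserves $\Theta$, and carries the sample at $u$ to the sample at $u+y$. Since $(F^{-1})'$ is Lipschitz, $\tau(x)=x+z(x)+O(\eta(x)^2)$.

For small $\alpha\in\mathbb R^N$, define
$$G'=\sum_j(w_j+\alpha_j)\delta_{\tau(\theta_j)},\qquad v_i=\sum_j\frac{\alpha_jK(x_i-\theta_j)}{\hat p(x_i)},$$
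$$\beta_i(\alpha)=\sum_j\frac{\alpha_jK'(x_i-\theta_j)}{\hat p(x_i)}\big(z(x_i)-z(\theta_j)\big),$$
$$B_i=\sum_j\frac{w_jK(x_i-\theta_j)}{\hat p(x_i)}\big(\eta(x_i)^2+\eta(\theta_j)^2\big).$$
Let $\beta=\sum_{i\le n}\beta_i$ and $B(y)=\sum_{i\le n}B_i$. By (2),
$$\sum_iv_i=n\sum_j\alpha_j,\qquad B(y)=\sum_{i\le m}y_i^2+n\sum_jw_j\eta(\theta_j)^2.$$
Each rank-one form $y\mapsto\eta(x)^2$ is at most $A$. So (5) gives
$$\operatorname{tr}(A^{-1}B)\le C_1\bar n.\tag{6}$$

The map $\tau$ preserves the sign of each $x_i-\theta_j$, including the value zero. We may therefore expand $K$ on closed half-lines, where it is smooth. By (1),
$$\frac{p_{G'}(\tau(x_i))}{\hat p(x_i)}=1+v_i+\beta_i(w)+\beta_i(\alpha)+O(B_i)+o(|y|^2+|\alpha|^2),$$
and $\beta_i(w)^2\le CB_i$. The constant in $O(B_i)$ is uniform, while the last remainder is for fixed $u$.

The reference term is handled by semiconcavity. We have $(\log p_*)''\le C$ as a distribution, because any singular part of $K''$ is negative. Thus
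$$\log p_*(\tau(x_i))\le\log p_*(x_i)+(\log p_*)'(x_i)z(x_i)+C\eta(x_i)^2.$$
Now use $G'$ as a competitor in the maximization of $\ell(G)-nG(\Theta)$, and expand the logarithms. The term $\sum_iv_i$ cancels the change in mass, which leaves
$$\Phi(u+y)\ge\Phi(u)+\mathcal L(y)+\beta(\alpha)-\sum_iv_i^2-C_0B(y)-o(|y|^2+|\alpha|^2).\tag{7}$$
The linear term is
$$\mathcal L(y)=\sum_{i\le m}\psi'(x_i)z(x_i)+n\sum_jw_jH'(\theta_j)z(\theta_j).$$

Only atoms in $(a,b)$ contribute to the last sum.

- If $\kappa\ge2$, then $H'(\theta_j)=0$ by (2).
- If $\kappa=1$, then $H''=H>0$ away from the data, so $\theta_j$ equals some $x_i$. There $H'$ jumps from a nonnegative to a nonpositive value, by the amount $1/(n\hat p(x_i))$. Hence $|nw_jH'(\theta_j)|\le w_j/(2\hat p(x_i))$, which is half the jump of $(\log\hat p)'$.

In both cases $\mathcal L(y)=\sum_i\gamma(u_i)y_i$ with $\gamma\circ F=\psi'/q$, provided that $(\log\hat p)'$ is given a suitable intermediate value at each jump. By (1) and $G(I)\le C\min_Ip_G$, every $(\log p_G)'$ has $BV(I)$ norm at most $C$. The same bound follows for $\gamma$.

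*Step 3: directions of positive curvature.* Split the atoms in $(a,b)$ into groups of $k+1$ consecutive ones. Discard the remainder and the groups of diameter greater than $h_0$. This leaves disjoint intervals $J_1,\dots,J_t$ with
$$t\ge N(I)/(k+1)-C.$$
Let $\phi_l$ be their packets from Lemma 1, with coefficient vectors $\alpha^l\in\mathbb R^N$. For $\varepsilon\in\mathbb R^t$ with $\sum_l\varepsilon_l|J_l|=0$, put
$$z_0(x)=\int_{-\infty}^x\sum_l\varepsilon_l1_{J_l},\qquad y_i=q(x_i)z_0(x_i).$$
Then $z=z_0$ at every observation. Linear interpolation minimizes the Dirichlet integral, so
$$A(y)\le\int_I\frac{((qz_0)')^2}{q}\le C\sum_l\varepsilon_l^2|J_l|.\tag{8}$$

In $\beta(\alpha^l)$ we may replace $z(\theta_j)$ by $z_0(\theta_j)$. For $\kappa\ge2$ its coefficient is $n\alpha^l_jH'(\theta_j)=0$, and for $\kappa=1$ the atom is an observation. We may then replace $z_0$ by the affine function that agrees with it on $J_l$. Indeed, for $x_i\notin J_l$ the coefficient of $z(x_i)$ is $\phi_l'(x_i)/\hat p(x_i)=0$. Lemma 2 now gives
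$$\beta(\alpha^l)=-n\varepsilon_lb_l,\qquad b_l\ge|J_l|/2.$$
In particular $y=0$ forces $\varepsilon=0$. The vectors $y$ thus form a subspace $\mathcal Y$ of dimension at least $t-1$.

Choose $\alpha=-c_1\bar p\sum_l\varepsilon_l\alpha^l$. The packets have disjoint supports, and $\int\phi_l^2\,d\rho\le C\int\phi_l\,d\rho=C|J_l|$. Therefore
$$\beta(\alpha)\ge\frac{c_1\bar n}2\sum_l\varepsilon_l^2|J_l|,\qquad\sum_iv_i^2\le Cc_1^2\bar n\sum_l\varepsilon_l^2|J_l|.$$
For small $c_1$, (7) and (8) yield
$$\Phi(u+y)\ge\Phi(u)+\mathcal L(y)+c\bar nA(y)-C_0B(y)-o(|y|^2),\qquad y\in\mathcal Y.\tag{9}$$

*Step 4: convexity and the determinant.* Let $\lambda=1/(4C_0C_1\bar n)$, which is at most $C/m$ by (5). By (6), $\lambda C_0B\le A/4$. Hence (7) with $\alpha=0$ shows that the continuous function $\Psi$ has a local supporting hyperplane at every point.

This implies convexity. Otherwise $\Psi$ minus some chord has a positive maximum on a segment. At the leftmost maximizer, the local supporting line must be horizontal. The difference is then locally constant, which contradicts the choice of that point.

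At a point where $\Psi$ has a second-order expansion, (7) identifies $\nabla\Phi$ with $\mathcal L$. Put $A_1=\nabla^2\Psi+2\lambda C_0B$. By (7), $A_1\ge A$. By (9), $A_1\ge(1+c)A$ on $\mathcal Y$. The Courant–Fischer theorem gives
$$\det A_1\ge(1+c)^{t-1}\det A.$$
Finally, by (6),
$$\frac{\det\nabla^2\Psi}{\det A_1}\ge1-2\lambda C_0\operatorname{tr}(A_1^{-1}B)\ge\frac12.\qquad\blacksquare$$

**Proof of Theorem 4.** If $m=0$, then $N(I)\le k$. Otherwise we work conditionally, as in Section 2.2. Direct calculation gives
$$\partial_i\mathcal E=\log(s_{i-1}/s_i),\qquad\det\nabla^2\mathcal E=\prod_js_j^{-1}.$$
Thus $\nabla\mathcal E$ is a diffeomorphism of $\Delta$ onto $\mathbb R^m$. It carries the uniform law to a density $f$ with $f(\nabla\mathcal E(u))=m!\prod_js_j$.

Put $\Gamma_j=\lambda\sum_{i\le j}\gamma(u_i)$, so that $|\Gamma_j|\le C$. Then $\nabla\Psi(u)=\nabla\mathcal E(u')$, where $u'$ has spacings $s_j'\propto s_je^{-\Gamma_j}$. Lemma 12, applied to $f$, and Theorem 3 give
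$$\mathbb E\,e^{cN(I)-\Lambda}\le C,\qquad\Lambda=\sum_j\log\frac{s_j}{s_j'}=\sum_j\Gamma_j+(m+1)\log\sum_js_je^{-\Gamma_j}.\tag{10}$$
Let $\operatorname{Var}_s$ denote variance under the weights $s_j$. Since $\Gamma$ is bounded,
$$\Lambda\le\sum_j\big(1-(m+1)s_j\big)\Gamma_j+Cm\operatorname{Var}_s(\Gamma).$$

Let $V(r)=\#\{i:u_i\le r\}-mr$, and let $\bar V$ be the average of its one-sided limits. Summation by parts turns the first term into
$$\lambda\sum_i\gamma(u_i)\big((m+1)u_i-i\big)=-\lambda\sum_i\gamma(u_i)\bar V(u_i)+O(1).$$
We have $\sum_i\delta_{u_i}=m\,dr+dV$, $2\bar V\,dV=d(V^2)$ and $V(0)=V(1)=0$. So the last display equals
$$\lambda m\int\tilde\psi\,dV-\frac\lambda2\int\gamma\,d(V^2)+O(1).$$
By (3), $|\int\gamma\,d(V^2)|\le C\|V\|_\infty^2$.

For the second term, note that for $r\in[u_j,u_{j+1})$,
$$\Gamma_j=\lambda m\big(\tilde\psi(r)-\tilde\psi(0)\big)+\lambda\int_{[0,r]}\gamma\,dV.$$
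Hence $\operatorname{Var}_s(\Gamma)\le C\operatorname{Var}_I(\psi)+C\|V\|_\infty^2/m^2$.

Since $\int\tilde\psi\,dV=\sum_{i\le m}(\psi(x_i)-\bar\psi_I)$, we conclude that
$$\Lambda\le C\big(1+T_I+\|V\|_\infty^2/m\big).$$
Markov's inequality in (10) and Lemma 13 prove the tail bound. Integrating it gives the bound on the mean. $\blacksquare$

### B.3 Upper Bounds

Put $e=\hat p-p_*$, so that $Le=\hat G-G_*$. By (1), wherever $\hat p\asymp p_*$,
$$|\psi|\asymp|e|/p_*,\qquad|\psi'|\le C(|e|+|e'|)/p_*.\tag{11}$$

**Lemma 14.** *In the setting of Section 3.1, the functions $\psi_G=\log(p_G/p_*)$ are uniformly bounded and satisfy $P\psi_G^2\le-CP\psi_G$. Moreover,*
$$n\|e\|_\Omega^2\le CD_n,\qquad\|\psi\|_{BV(U)}\le C\|e\|_\Omega$$
*for each of the two components $U$ of $\mathbb R\setminus\Theta$.*

**Proof.** Boundedness holds because $\log K$ is Lipschitz and $\Theta$ is compact. Put $r=p_G/p_*-1$. Optimality of $G_*$ gives $Pr\le0$, and $\log(1+r)\le r-cr^2$ on the range of $r$. Hence $-P\psi_G\ge cPr^2\ge cP\psi_G^2$. Since $D_n\ge-nP\psi$, the bound on $\|e\|_\Omega$ follows from (11).

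Let $b=\max\Theta$. For $s\ge0$ we have $p_G(b+s)=e^{-s}Q_G(s)$, where $Q_G$ has degree $\kappa-1$ and all its coefficients lie in $[c,C]$. By equivalence of norms, the coefficients of $Q_{\hat G}-Q_{G_*}$ are $O(\|e\|_\Omega)$. The ratio $r=(Q_{\hat G}-Q_{G_*})/Q_{G_*}$ therefore satisfies
$$|r|\le C\|e\|_\Omega,\qquad|r'|\le C\|e\|_\Omega(1+s)^{-2}.$$
This proves the claim on the right half-line. The left one is symmetric. $\blacksquare$

**Proof of Theorem 5.** *Part 1.* We have
$$\sum_{X_i\in\Theta}\big(\psi(X_i)-\bar\psi_\Theta\big)=D_n-n\int_{\Theta^c}\psi\,dW-nW(\Theta)\bar\psi_\Theta.$$
By (3), (11) and Lemma 14,
$$T_\Theta\le D_n+Cn\omega\|e\|_\Omega+Cn\|e\|_\Omega^2\le C(D_n+n\omega^2).$$
Now apply Theorem 4 and the tail bound for $n\omega^2$.

*Part 2.* Fix $G$. By Lemma 14 and Bernstein's inequality, with probability at least $1-e^{-s}$,
$$n(P_n-P)\psi_G\le-\tfrac n2P\psi_G+Cs.$$
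The functions $\psi_G$ with $j$ atoms have a $1/n$-net in supremum norm of size at most $(Cn)^{2j}$. Take $s=x+j+2j\log(Cn)$ and a union bound over all these nets. This gives $D_n\le D_n/2+C(N\log n+x)$.

*Part 3.* By (2), $P_n(p_*/\hat p-1)\le0$. The logarithm inequality in the proof of Lemma 14 then gives $R_n\ge cn\int_\Omega e^2\,dP_n$. Since $e$ and $e'$ are bounded, $\|e^2\|_{BV(\Omega)}\le C\|e\|_\Omega$. By (3),
$$\|e\|_\Omega^2\le CR_n/n+C\omega\|e\|_\Omega,\qquad\text{so}\qquad n\|e\|_\Omega^2\le C(R_n+n\omega^2).$$
If $P$ has density $p_*$, then $P(e/p_*)=0$. Together with Lemma 14, this gives $-P\psi\le CP\psi^2\le C\|e\|_\Omega^2$. Hence $D_n\le C(R_n+n\omega^2)$, and Part 1 applies. $\blacksquare$

**Lemma 15.** *For intervals $J$ of bounded length $h$,*
$$\sup_J|e|+h\operatorname*{ess\,sup}_J|e'|\le C\big(h^{-1/2}\|e\|_{2J}+h^{k-1}G_*(2J)\big).$$
*If $Le=0$ in the interior of $J$, the right side can be replaced by $Ch^{-1/2}\|e\|_J$.*

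**Proof.** After rescaling $J$ to the unit interval, $Lf=0$ becomes $(h^2-\partial^2)^\kappa f=0$. Its fundamental system is continuous in $h$, including at $h=0$. Equivalence of norms and compactness prove the second claim for any solution $f$.

For the first claim, take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $J$, is supported in $2J$, and satisfies $|L\chi|\le Ch^{-k}$. Then
$$\hat G(J)\le\int\chi\,dG_*+\int e\,L\chi\le G_*(2J)+Ch^{1/2-k}\|e\|_{2J}.$$
Let $e_1$ be the convolution of $(\hat G-G_*)|_J$ with the fundamental solution of $L$ that vanishes on $(-\infty,0)$. On bounded sets this solution is $O(x^{k-1})$, with derivative $O(x^{k-2})$. So on $J$,
$$|e_1|+h|e_1'|\le Ch^{k-1}(\hat G+G_*)(J).$$
Apply the second claim to $e-e_1$. $\blacksquare$

**Lemma 16.** *Suppose $G(3I)\le C$. The cells of $\mathcal P(I,G,n)$ have length at least $cn^{-1/(2k-1)}$, their doubles have bounded overlap, and $M(I,G,n)\le Cn^{1/(2k+1)}$.*

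**Proof.** Every cell other than $I$ has a heavy parent, which gives the length bound.

Suppose two cells satisfy $2J\cap2J'\ne\emptyset$ and $|J'|\le|J|/16$. The parent $J''$ of $J'$ then has $3J''\subset3J$, so it is light. This contradicts the maximality of $J'$. Cells with intersecting doubles thus have comparable lengths, which bounds the overlap.

Finally, $M$ is one plus the number of heavy intervals. Each point lies in at most four triples of a given length. So the number of heavy intervals of length $h$ is at most
$$C\min\{h^{-1},\ \sqrt n\,h^{k-1/2}\}.\tag{12}$$
Summing over dyadic $h$ completes the proof. $\blacksquare$

**Proof of Theorem 7.** Let $J\in\mathcal P(\Theta,G_*,n)$. By (11), Lemma 15 and lightness,
$$\|\psi\|_{BV(J)}\le C|J|^{-1/2}\big(\|e\|_{2J}+n^{-1/2}\big).$$
Hence (3) gives
$$n\Big|\int_J\psi\,dW\Big|\le CZ_J\big(\sqrt n\,\|e\|_{2J}+1\big).\tag{13}$$
Sum over the cells and add the two half-lines. By Cauchy–Schwarz and Lemmas 14 and 16,
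$$D_n\le C\Big(\sum_JZ_J^2+n\omega^2\Big)^{1/2}\big(\sqrt{D_n}+\sqrt M\big).$$
It follows that
$$D_n\le C\Big(\sum_JZ_J^2+n\omega^2+M\Big).\tag{14}$$
By (4), $\mathbb ED_n\le CM$. Integrating Part 1 of Theorem 5 gives $\mathbb EN\le C(1+\mathbb ED_n)$. $\blacksquare$

**Proof of Corollary 8.** The first bound follows from Lemma 16. The triple of a heavy interval meets $\operatorname{supp}G_*$. With $s$ atoms, there are thus at most $4s$ heavy intervals at each of $O(\log n)$ levels. Under the covering condition, replace $h^{-1}$ by $h^{-d}$ in (12) and sum. $\blacksquare$

**Proof of Theorem 9.** Take $G_*=G_0$ and let $S$ be the sum in the statement. Let $m_I$ be the number of observations in $I$, and put $\mathcal I=\{I:n_I\ge1\}$. Then $S\ge\max(1,|\mathcal I|)$. By (1), $p_0\asymp P(I)$ on $3I$, and $G_0(3I)\le CP(I)$. The first of these facts gives the second inequality of the theorem.

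We use the standard bounded transform for convex classes (van de Geer, 2000),
$$f=\frac{\hat p-p_0}{\hat p+p_0}=\tanh(\psi/2).$$
It is a convex decreasing function of $p_0/\hat p$, and $P_n(p_0/\hat p)\le1$ by (2). Thus $P_nf\ge0$. Also $Pf=-\frac12\int f^2(\hat p+p_0)$. Therefore
$$nPf^2\le2n\int f\,dW.\tag{15}$$

For $I\in\mathcal I$, use the partition $\mathcal P(I,G_0/P(I),n_I)$. Its size is $M_I\le Cn_I^{1/(2k+1)}$. If $|\psi|\ge1$ throughout $3I$, put $\psi_I=\psi-\psi(\min I)$. Otherwise put $\psi_I=\psi$. We claim that $|\psi_I|\le C|f|$ on $I$, and that every cell $J$ satisfies
$$\|f\|_{BV(J)}+\|\psi_I\|_{BV(J)}\le C|J|^{-1/2}\big(\|f\|_{2J}+n_I^{-1/2}\big).$$
In the first case, $|f|\ge c$ on $3I$, while $f$ and $\psi_I$ are bounded and Lipschitz there. In the second case, $|\psi|\le C$ on $3I$, so $|f|\asymp|\psi|\asymp|e|/P(I)$. The claim then follows from (11), Lemma 15 and lightness.

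Put $A_I^2=\sum_JZ_J^2$, summed over this partition. By (4), $\mathbb EA_I^2\le CM_I$. As in (13), for $g\in\{f,\psi_I\}$,
$$n\Big|\int_Ig\,dW\Big|\le CA_I\big(\sqrt{n_I}\,\|f\|_{3I}+\sqrt{M_I}\big).\tag{16}$$
For $I\notin\mathcal I$, use $n|\int_If\,dW|\le m_I+n_I$. Since $\sum_In_I\|f\|_{3I}^2\le CnPf^2$, inequalities (15) and (16) give
$$\mathbb E\,nPf^2\le CS.\tag{17}$$

For $I\in\mathcal I$, the quantity $T_I$ is unchanged when $\psi$ is replaced by $\psi_I$. Since $\|f\|_I\le1$,
$$T_I\le n\Big|\int_I\psi_I\,dW\Big|+C|m_I-n_I|\,\|f\|_I+Cn_I\|f\|_I^2.$$
By (16), (17) and $\mathbb E(m_I-n_I)^2\le n_I$, we get $\sum_{I\in\mathcal I}\mathbb ET_I\le CS$. Theorem 4 has uniform constants over these intervals, so $\sum_{I\in\mathcal I}\mathbb EN(I)\le CS$.

The observations cut the rest of the line into at most $|\mathcal I|+1+\sum_{I\notin\mathcal I}m_I$ intervals. Each holds at most $k$ atoms, so their expected contribution is also at most $CS$. $\blacksquare$

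### B.4 Lower Bounds and Finite Mixtures

**Proof of Theorem 10.** Let $I_0$ be a bounded interval on which $G_*$ dominates a multiple of Lebesgue measure. By Theorem 7 and Lemmas 14 and 16, or by (17) and $|e|\le C|f|$,
$$\mathbb E\|e\|_{I_0}^2\le Cn^{-2k/(2k+1)}.$$
Let $J\subset I_0$ be an open interval without atoms of $\hat G$. For a smooth bump $\chi\ge0$ scaled to $J$,
$$c|J|\le\int\chi\,dG_*=-\int e\,L\chi\le C|J|^{1/2-k}\|e\|_J.$$
So $\|e\|_J^2\ge c|J|^{2k+1}$. Summing over the at most $N+1$ gaps and using convexity gives $\|e\|_{I_0}^2\ge cN^{-2k}$. Hence
$$\mathbb EN^{-2k}\le Cn^{-2k/(2k+1)}.$$
The claims follow from Jensen's and Markov's inequalities and the upper bounds already proved. $\blacksquare$

**Proof of Theorem 11, Part 1.** We test against a squared polynomial vanishing on the true atoms, as in moment comparisons for finite mixtures (Wu and Yang, 2020).

Let $t_1,\dots,t_s$ be the atoms of $G_0$, and put $\mu=\hat G-G_0$. Choose smooth functions $\chi_0,\dots,\chi_s$ supported in $\Omega$ as follows. The function $\chi_0$ equals $\prod_j(\theta-t_j)^2$ on $\Theta$. For $j\ge1$, $\chi_j$ equals $1$ near $t_j$ and $0$ near the other atoms.

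Let $g$ be $K(x-\cdot)$ or $K'(x-\cdot)$. Since $k\ge4$, the functions $g$ and $g'$ are bounded and Lipschitz, uniformly in $x$. The function
$$\tilde g(\theta)=\sum_{j\ge1}\chi_j(\theta)\big(g(t_j)+g'(t_j)(\theta-t_j)\big)$$
therefore satisfies $|g-\tilde g|\le C\chi_0$ on $\Theta$. Because $\chi_0$ vanishes on $\operatorname{supp}G_0$,
$$\Big|\int g\,d\mu\Big|\le\Big|\int\tilde g\,d\mu\Big|+C\int\chi_0\,d\mu=\Big|\int e\,L\tilde g\Big|+C\int e\,L\chi_0\le C\|e\|_\Omega.$$
Thus $|e|+|e'|\le C\|e\|_\Omega$ everywhere. By (3), (11) and Lemma 14,
$$D_n\le Cn\omega\|e\|_\Omega\le C\sqrt{n\omega^2D_n}.$$
So $D_n\le Cn\omega^2$, and Theorem 5 finishes the proof. $\blacksquare$

**Proof of Theorem 11, Part 2.** Corollary 8 gives the upper bound. For the lower bound it suffices to prove, for large $n$,
$$c\log n\le\mathbb ER_n\le\mathbb ED_n\le C\big(\sqrt{\mathbb EN\,\log n}+\mathbb EN\big).\tag{18}$$

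*The left inequality.* Let $t$ be an interior atom of $G_0$. Consider the dyadic numbers $h\in[n^{-1/4},h_*]$, where $h_*$ is a small constant. Their number $l_n$ has order $\log n$. Put
$$\mu_h=h^{-3/2}\big(\delta_{t-h}+\delta_{t+h}-2\cosh(h)\,\delta_t\big),$$
$$f_h(x)=\frac{(K*\mu_h)(x)}{p_*(x)}=-\frac{\sinh\big((h-|x-t|)_+\big)}{h^{3/2}p_*(x)}.$$
The variable $S_h=\sqrt n\int f_h\,dW$ is centered, has variance of order one and has bounded fourth moment. Hence $\mathbb E(S_h)_+\ge c$. Also $P|f_hf_{h'}|\le C(h'/h)^{1/2}$ for $h'\le h$, so $P(\sum_h|f_h|)^2\le Cl_n$.

For a small constant $\varepsilon>0$, let
$$G=G_0+\varepsilon n^{-1/2}\sum_{h:\,S_h>0}\mu_h.$$
The perturbation has total variation $O(n^{-1/8})$ and is negative only at $t$. For large $n$, therefore, $G$ is a nonnegative measure on $\Theta$, and $r=p_G/p_*-1$ satisfies $|r|\le1/2$. Since $G(\Theta)=1+Pr$,
$$R_n\ge nP_n\log(1+r)-nPr\ge\varepsilon\sum_h(S_h)_+-\varepsilon^2P_n\Big(\sum_h|f_h|\Big)^2.$$
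The expectation of the right side is at least $(c\varepsilon-C\varepsilon^2)l_n$, as required.

*The right inequality.* The partition $\mathcal P=\mathcal P(\Theta,G_0,n)$ has boundedly many cells of each length, and $O(\log n)$ cells in total. Keep the cells that contain an atom of $\hat G$ or $G_0$, and merge each maximal run of other cells into one interval. This gives a partition $\mathcal P'$ with at most $CN$ members.

For a merged interval $U$, the second claim of Lemma 15 gives
$$n\Big|\int_U\psi\,dW\Big|\le CZ_U\sqrt n\,\|e\|_U.$$
Subadditivity of $\omega_U$ and Hölder's inequality give
$$Z_U\le C\sum_{J\subset U}Z_J\Big(\frac{|J|}{|U|}\Big)^{1/2}\le C\Big(\sum_{J\subset U}Z_J^4\Big)^{1/4},$$
because $\sum_{J\subset U}(|J|/|U|)^{2/3}\le C$. The retained cells satisfy (13). Repeating the derivation of (14) with $\mathcal P'$, we obtain
$$D_n\le C\Big(\sum_{U\in\mathcal P'}Z_U^2+n\omega^2+N\Big)\le C\Big(\Big(N\sum_{J\in\mathcal P}Z_J^4\Big)^{1/2}+n\omega^2+N\Big).$$
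Taking expectations, and using Cauchy–Schwarz, (4) and $N\ge1$, proves (18). $\blacksquare$
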